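# Minimum-Energy Certificates for Mixtures of Long-Range Waveforms

Claude

*Autonomous unpublished manuscript*

***Abstract*—The minimum-energy dual function of a mixture of translates governs whether the LASSO finds the correct number of terms at low noise. Existing proofs that it is a certificate, at a separation independent of the number of terms, use summable correlations between atoms. This paper studies smooth waveforms on $\mathbb R^d$ whose auto-correlation is not integrable. We assume a radial power spectrum that is smooth away from the origin, decays rapidly at high frequency, and blows up at the origin in a regular way, with exponent $\gamma\ne2$. We prove that such a separation exists if and only if the auto-correlation is strictly positive and $\gamma<2$. The condition on $\gamma$ is automatic on the line. The proof replaces diagonal dominance by a minimum principle. If the singularity is comparable to a pure power with $0<\gamma<\min(2,d)$, any negative side lobe forces the separation for $k$ terms to have exact order $k^{\gamma/(d(d-\gamma))}$.**

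## I. Introduction

Guarantees for continuous dictionaries usually treat distant atoms as almost orthogonal. One builds a dual certificate near each atom and then bounds the combined influence of the others. This needs the correlations to be summable, which finite energy does not ensure. The Cauchy profile on the plane, the heavier-tailed Moffat profiles [1], and pulses with a $1/f^\gamma$ spectrum all have non-integrable auto-correlation.

Consider a finite mixture

$$x(t)=\sum_{j=1}^k c_j\psi(t-\tau_j),\qquad t\in\mathbb R^d,\tag{1}$$

with a known waveform $\psi$ and nonzero real $c_j$. Adapting the interpolation method of [2], Tang and Recht [3] certify that (1) is an atomic decomposition by means of the dual function of least energy. On the line they obtain a separation independent of $k$ when the auto-correlation $K$ and three of its derivatives have integrable envelopes. Duval and Peyré [4] showed that the same function governs support recovery by the LASSO. Three questions arise.

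1. Can this construction work uniformly in $k$ when $K$ is not integrable?
2. If so, which property takes the place of decay?
3. How fast must the separation grow when that property fails?

We answer them for waveforms with a regular spectral singularity at the origin, apart from the borderline exponent $\gamma=2$. The third answer concerns negative side lobes and power-law singularities.

To our knowledge, earlier results do not give a separation independent of $k$ for any smooth waveform of this kind with arbitrary signs. The theory of [5] assumes quadratic decay. That of [6] allows slow decay, but asks distant correlations to be $O(1/k)$, so the separation grows with $k$. The resolution limit of [7] concerns two close sources and a bounded spectrum, and [8] concerns positive coefficients. Closest in spirit is [9], where greedy recovery on the line needs no separation for completely monotone kernels. Those kernels are not differentiable at the origin, so the gradient constraints of the present problem do not arise.

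Our argument is modeled on the maximum principle for Riesz potentials of order at most two [10] and on the renewal equation for the Green function of a random walk. A smooth kernel does not obey that principle. We show that a version of it holds on well-separated sets.

Section II fixes the model. Section III states and proves the theorems, Section IV treats examples, and Section V concludes.

## II. Signal Model and Problem Setup

Throughout, $\psi$ is real with $\|\psi\|_2=1$, and $|\hat\psi(\omega)|^2=S(|\omega|)$. The function $S$ is smooth on $(0,\infty)$, and it decays faster than any power at infinity, as do all its derivatives. The auto-correlation

$$K(t)=\int\psi(u-t)\psi(u)\,du$$

is then smooth and radial, and it vanishes at infinity with all its derivatives. Moreover $K(0)=1$, $\nabla^2K(0)=-\kappa I$ with $\kappa>0$, and

$$1-|K(u)|\ge c\min(1,|u|^2).\tag{2}$$

Constants $c,C>0$ depend only on $\psi$ unless we indicate otherwise.

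Let $\mathcal H$ consist of the functions $f(t)=\int\psi(u-t)q(u)\,du$ with $q\in L^2$, normed by the least possible $\|q\|_2$. Thus $\|f\|^2=(2\pi)^{-d}\int|\hat f|^2/S$. Convergence in $\mathcal H$ implies uniform convergence of all derivatives.

Write $\Lambda=\{\tau_j\}$ for the set of nodes. It is *$\Delta$-separated* if distinct nodes are at distance at least $\Delta$. The *Lagrange function* $L_j$ is the element of $\mathcal H$ of least norm with $L_j(\tau_i)=\delta_{ij}$ and $\nabla L_j(\tau_i)=0$ for all $i$. The minimum-energy dual function of [3] is

$$Q=\sum_j\operatorname{sign}(c_j)L_j .$$

Given coefficients $\alpha_j\in\mathbb R$ and $\beta_j\in\mathbb R^d$, we abbreviate

$$f_{[j]}(t)=\alpha_jf(t-\tau_j)+\beta_j\cdot\nabla f(t-\tau_j).$$

Each $L_i$, and hence $Q$, has the form $\sum_jK_{[j]}$. The Gram matrix of this interpolation problem is invertible because $S>0$ on an open set.

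We call $Q$ *nondegenerate* if $|Q|<1$ off $\Lambda$ and every $\operatorname{sign}(c_j)\nabla^2Q(\tau_j)$ is negative definite. Such a $Q$ certifies that (1) is the unique atomic decomposition. That conclusion is automatic when $\hat\psi$ has no zeros, so the main interest of $Q$ lies in the noisy problem

$$\underset{\mu}{\text{minimize}}\quad\tfrac12\|x+w-\psi*\mu\|_2^2+\lambda\|\mu\|_{TV}.\tag{3}$$

The mixture is *support stable* if, for all sufficiently small $\lambda>0$ and $\|w\|_2/\lambda$, problem (3) has a unique solution with exactly $k$ atoms, and their weights and positions tend to $(c_j,\tau_j)$ as these two quantities tend to zero. The admissible noise level may depend on the mixture.

## III. Main Theorem

Near one node, the other terms of $Q$ form a slowly varying background of some height $a$. One then expects

$$Q(\tau_j+u)\approx\pm K(u)+a\,(1-K(u)).$$

Summable correlations make $a$ small. Without them, $|a|$ can approach 1. The right side is nevertheless a convex combination of $\pm1$ and $a$ as long as $K\ge0$. What is needed is a reason for $|a|$ never to exceed 1.

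*Assumption 1:* As $r\downarrow0$, $S(r)\to\infty$ and the function $g(r)=r\,(1/S)'(r)$ is eventually positive. Furthermore

$$rg'(r)/g(r)\to\gamma\ge0,\qquad r^\ell g^{(\ell)}(r)=O(g(r))\quad\text{for every }\ell .$$

The model case is $S(r)=r^{-\gamma}$ near zero, and logarithmic factors are allowed. Since $S$ is unbounded, $K$ is not integrable.

***Theorem 1:*** *Let $\psi$ be as in Section II and satisfy Assumption 1 with $\gamma\ne2$. The following are equivalent.*

*(a) $\gamma<2$, and $K(t)>0$ for all $t$.*

*(b) For some $\Delta$, every finite $\Delta$-separated set has nonnegative Lagrange functions and a nondegenerate $Q$ for every choice of signs.*

*(c) For some $\Delta$, every finite $\Delta$-separated mixture is support stable.*

*(d) For some $\Delta$, every finite $\Delta$-separated mixture has $|Q|\le1$ on $\mathbb R^d$.*

Let $\Delta_k$ be the infimum of the $\Delta$ for which all $\Delta$-separated mixtures of at most $k$ terms are support stable.

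***Theorem 2:*** *Let $\psi$ be as in Section II and satisfy Assumption 1, with $0<\gamma<\min(2,d)$ and $S(r)\asymp r^{-\gamma}$ near zero. If $K$ takes a negative value, then*

$$\Delta_k\asymp k^{\gamma/(d(d-\gamma))}\qquad(k\to\infty).$$

*Remark 1 (Dimension):* Finite energy forces $\gamma\le d$, so on the line positivity of $K$ is the only condition. For $d\ge3$, the exponent $\gamma=2$ corresponds to the Newtonian decay $|t|^{2-d}$.

*Remark 2 (Coherence):* The rate in Theorem 2 is the one given by a cumulative coherence bound in the style of [11]. For the spectra in that theorem, the bound is sharp in the presence of a negative lobe, however shallow. When $K>0$, it can be replaced by a constant.

We record some consequences of Assumption 1. Integrating $g'/g$ gives $g(ar)/g(r)\to a^\gamma$ and $g(r)=r^{\gamma+o(1)}$. Since $1/S(r)=\int_0^rg(u)\,du/u\ge cg(r)$, we also have

$$S(r)/S(2r)\to2^\gamma,\qquad S=O(1/g),\qquad S^{(\ell)}(r)=O(r^{-\ell}S(r)).\tag{4}$$

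We use one standard Fourier estimate. Suppose $\sigma$ is smooth off the origin and rapidly decreasing with all its derivatives. Suppose also that $|\nabla^\ell\sigma|\le C_\ell|\omega|^{a-\ell}$ near zero for all $\ell$, where $a>-d$. Then the inverse transform of $\sigma$ and its derivatives are $O(|t|^{-d-a})$. Indeed, the dyadic piece at $|\omega|\approx2^{-n}$ contributes $O(2^{-n(d+a)}(1+2^{-n}|t|)^{-N})$ for every $N$.

### A. Duality and Support Stability

The following result is due to Duval and Peyré [4] on the torus. We include the argument for our setting.

***Proposition 1:*** *If $Q$ is nondegenerate, the mixture is support stable. If the mixture is support stable, then $|Q|\le1$.*

*Proof:* Let $x_\theta$ be the mixture with parameters $\theta=(c_j',\tau_j')_j$ near the true value $\theta_0$. Put $r=(x+w-x_\theta)/\lambda$ and $\eta(t)=\int\psi(u-t)r(u)\,du$. The corresponding measure solves (3) exactly when $|\eta|\le1$ and

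$$\eta(\tau_j')=\operatorname{sign}(c_j),\qquad\nabla\eta(\tau_j')=0\quad\text{for all }j.\tag{5}$$

Multiply (5) by $\lambda$. At $(\theta,\lambda,w)=(\theta_0,0,0)$, the Jacobian in $\theta$ is the Gram matrix times an invertible diagonal matrix. Hence (5) has a unique solution near $\theta_0$, and $|\theta-\theta_0|=O(\lambda+\|w\|_2)$.

Let $V$ be the span of the atoms $\psi(\cdot-\tau_j')$ and their first derivatives. Equations (5) determine the projection of $r$ on $V$, and this projection tends to the minimum-energy $q$ that represents $Q$. The remaining component has norm at most $(\|w\|_2+O(|\theta-\theta_0|^2))/\lambda$, which tends to zero. Thus $\eta\to Q$ in $C^2(\mathbb R^d)$, and the second assertion follows.

If $Q$ is nondegenerate, then eventually $|\eta|<1$ off $\{\tau_j'\}$, so the measure is optimal. All solutions have the same residual and are therefore supported on $\{\tau_j'\}$. Linear independence gives uniqueness. ∎

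### B. Averaging Kernels

Although $K$ is not integrable, it becomes integrable after we subtract a suitable moving average of itself.

***Lemma 1:*** *Suppose $\gamma<2$. There is a bounded, positive, integrable function $B$, radial and nonincreasing in $|t|$, with $B(t)\le CB(2t)$ and the following property. For every $\varepsilon>0$ there are a probability density $p$ and a constant $C_p$ such that, with $h=K-p*K$,*

$$B/C_p\le p\le C_pB,\qquad|\nabla p|+|\nabla^2p|\le\varepsilon p,\tag{6}$$

$$\|p*K\|_{C^3}\le\varepsilon,\qquad|\nabla^\ell h|\le C_pB\quad(0\le\ell\le3).\tag{7}$$

*Proof:* Let $\chi$ be a smooth radial cutoff, equal to 1 near zero and supported where $S>0$. Put $\Phi=\chi/S$, with $\Phi(0)=0$, and let $J$ be the inverse Fourier transform of $-\Phi$.

*Step 1: the tail of $J$.* The function $\tilde g(r)=r\Phi'(r)$ equals $g$ near zero, and $\nabla\Phi$ is integrable. Integration by parts gives

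$$tJ(t)=(2\pi)^{-d}\int\nabla\Phi(\omega)\sin(\omega\cdot t)\,d\omega .$$

With $g_\rho(r)=\tilde g(r/\rho)/g(1/\rho)$, rescaling yields

$$\frac{\rho^d|z|^2J(\rho z)}{g(1/\rho)}=\frac1{(2\pi)^d}\int g_\rho(|\xi|)\,\frac{(\xi\cdot z)\sin(\xi\cdot z)}{|\xi|^2}\,d\xi .\tag{8}$$

For large $\rho$, Assumption 1 gives

$$|g_\rho^{(\ell)}(r)|\le C_\ell\, r^{-\ell}\max(r^{\gamma-1/2},r^{\gamma+1/2}),$$

and $g_\rho\to r^\gamma$ locally uniformly on $(0,\infty)$ with all derivatives. Split (8) smoothly at $|\xi|\approx1$ and integrate the outer part repeatedly by parts. Dominated convergence then shows that (8) converges in $C^2(\{\frac12\le|z|\le2\})$ as $\rho\to\infty$.

The same argument gives the same limit if $g_\rho$ is replaced by $r^\gamma e^{-r^2/\rho}$. Since $\gamma<2$, we may insert

$$|\xi|^{\gamma-2}=\Gamma(1-\gamma/2)^{-1}\int_0^\infty u^{-\gamma/2}e^{-u|\xi|^2}\,du .$$

For $|z|=1$ the limit is therefore

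$$c_*=\frac{(2\pi)^{-d}}{\Gamma(1-\gamma/2)}\int_0^\infty u^{-\gamma/2}\Big(\frac\pi u\Big)^{d/2}\frac{e^{-1/(4u)}}{2u}\,du>0 .$$

Define $B(t)=g(1/\rho)\rho^{-d}$ with $\rho=\max(|t|,\rho_0)$, for a large fixed $\rho_0$. This function has the stated properties, and $B(t)\ge c(1+|t|)^{-d-2}$. We have shown that, as $|t|\to\infty$,

$$J\sim c_*B,\qquad|\nabla^\ell J|\le C|t|^{-\ell}J\quad(\ell=1,2).$$

In particular $J$ is integrable, and $\int J=-\Phi(0)=0$.

*Step 2: flattening.* Let $0\le\zeta\le1$ be smooth and radial, equal to 1 for $|t|\le1$ and to 0 for $|t|\ge2$. Put $\zeta_R=\zeta(\cdot/R)$ and

$$\bar J_R=\frac{\int|t|^2\zeta_RJ}{\int|t|^2\zeta_R},\qquad P=\zeta_R\bar J_R+(1-\zeta_R)J .$$

Because $\gamma<2$, we have $\int_{|t|\le R}|t|^2B\asymp R^2g(1/R)\to\infty$. Hence $\bar J_R\asymp g(1/R)R^{-d}$ for large $R$. It follows that $P>0$ and $|\nabla^\ell P|\le CR^{-\ell}P$ for $\ell=1,2$.

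Let $Z=\int P$ and $p=P/Z$. Then (6) holds for large $R$. The gradient bound also gives $\sup p\le CR^{-d}$. As $K$ and its derivatives vanish at infinity, $\|p*K\|_{C^3}\to0$ when $R\to\infty$.

Finally, $P_0=P-J$ is smooth, radial and compactly supported. It has integral $Z$, and its second moment vanishes by the choice of $\bar J_R$. Therefore $1-\hat P_0/Z$ vanishes to fourth order at the origin, and

$$\hat h=S\,(1-\hat P_0/Z)+\chi/Z .$$

By (4), $S^{(\ell)}=O(r^{-2-\ell})$. The Fourier estimate with $a=2$ gives $|\nabla^\ell h|\le C_p(1+|t|)^{-d-2}$, which completes (7). ∎

### C. A Minimum Principle

In this subsection we assume (a). Consider a function

$$W=W_\infty+\sum_jK_{[j]},\qquad W_\infty>0,\qquad W\ge0,\qquad\nabla W(\tau_j)=0\ \text{ for all }j,\tag{9}$$

where $W_\infty$ is a constant and $\Lambda$ is finite and $\Delta$-separated.

***Proposition 2:*** *If $\Delta$ exceeds a constant depending only on $\psi$, then $W>0$ off $\Lambda$, and $\nabla^2W$ is positive definite at every node where $W$ vanishes.*

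For every $p$ from Lemma 1 we have the identity

$$W=p*W+\sum_jh_{[j]} .\tag{10}$$

We will show that the first term dominates the contributions of distant nodes. Set

$$b_j=W(\tau_j),\qquad m_j=|\alpha_j|+|\beta_j|,\qquad n_i=\sum_{j\ne i}m_jB(\tau_i-\tau_j),$$

$$T=B*W>0,\qquad N(t)=\sum_jm_jB(t-\tau_j).$$

The first lemma makes the heuristic at the start of this section precise.

***Lemma 2:*** *For $R\ge1$ and $0<\varepsilon<1$ there is $C_1=C_1(R,\varepsilon)$ with the following property. If $\Delta\ge2R$, then for each $i$ there is $a_i\ge T(\tau_i)/C_1$ such that*

$$m_i\le4(a_i+b_i)+C_1n_i\tag{11}$$

*and, for $|u|\le R$,*

$$\big|W(\tau_i+u)-b_iK(u)-a_i(1-K(u))\big|\le\big(\varepsilon(a_i+b_i)+C_1n_i\big)\min(1,|u|^2).\tag{12}$$

*Proof:* Take $p$ from Lemma 1 with a parameter $\varepsilon'\le1/R$, and put $a_i=(p*W)(\tau_i)$. Since $W\ge0$, the differential inequality in (6) passes to $p*W$. On the ball of radius $R$ about $\tau_i$, the following estimates therefore hold in $C^2$:

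$$p*W=a_i+O(R\varepsilon'a_i),\qquad h_{[i]}=K_{[i]}+O(\varepsilon'm_i),\qquad\sum_{j\ne i}h_{[j]}=O(C_pn_i).$$

The last uses $|\tau_i+u-\tau_j|\ge|\tau_i-\tau_j|/2$ and the doubling property of $B$. With $E=R\varepsilon'a_i+\varepsilon'm_i+C_pn_i$, identity (10) becomes

$$W(\tau_i+u)=a_i+\alpha_iK(u)+\beta_i\cdot\nabla K(u)+O(E)\quad\text{in }C^2 .$$

Evaluating the value and gradient at $u=0$ gives $\alpha_i=b_i-a_i+O(E)$ and $\beta_i=O(E)$. For small $\varepsilon'$ we absorb the term $\varepsilon'm_i$ and obtain (11).

The difference in (12) is thus $O(E)$ in $C^2$, and its value and gradient vanish at $u=0$. This proves (12) once $R\varepsilon'$ is small compared with $\varepsilon$. The lower bound on $a_i$ follows from (6). ∎

The next lemma uses the divergence of $\int K$ to our advantage: each node carries far more mass of $W$ than the size of its coefficients.

***Lemma 3:*** *For every $\delta>0$ there is $\rho\ge2$ such that, if $\Delta\ge\rho$, then for all $t$,*

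$$\sum_{j:\,|t-\tau_j|\ge\rho}m_jB(t-\tau_j)\le\delta\,\big(T(t)+N(t)\big).\tag{13}$$

*Proof:* Fix $0<\eta<1$. Choose $R\ge1$ so that $K$ and $1-K$ both have integral at least $1/\eta$ over the ball $|u|\le R$. Let $V_R$ be the volume of that ball and take $\rho\ge2R$. Apply Lemma 2 with $\varepsilon=1/(2\eta V_R)$. Integrating (12) gives

$$A_j:=\int_{|u|\le R}W(\tau_j+u)\,du\ge\frac{a_j+b_j}{2\eta}-V_RC_1n_j .$$

By (11), $m_j\le8\eta A_j+C_2n_j$, where $C_2$ depends on $\eta$ but not on $\rho$.

All sums over $j$ below are restricted to $|t-\tau_j|\ge\rho$. On the ball about such a node, $B(t-\tau_j)\le CB(t-y)$ for every point $y$. The balls have disjoint interiors and $W\ge0$, so

$$\sum_jA_jB(t-\tau_j)\le CT(t).$$

Next, one of $|t-\tau_j|$ and $|\tau_j-\tau_l|$ is at least $|t-\tau_l|/2$. Hence

$$B(t-\tau_j)B(\tau_j-\tau_l)\le CB(t-\tau_l)\big(B(t-\tau_j)+B(\tau_j-\tau_l)\big).$$

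For $j\ne l$ both arguments in the last bracket have length at least $\rho$. By separation and doubling, the sum of that bracket over $j\ne l$ is at most $CI(\rho)$, where $I(\rho)=\int_{|u|\ge\rho/2}B$. Multiplying by $m_l$ and summing over $l$ gives

$$\sum_jn_jB(t-\tau_j)\le CI(\rho)N(t).$$

The left side of (13) is therefore at most $C\eta T(t)+CC_2I(\rho)N(t)$. Choose first $\eta$ small and then $\rho$ large. ∎

*Proof of Proposition 2:* Use (10) with the kernel of Lemma 1 for $\varepsilon=1$. This gives $W\ge cT-CN$. Choose $\delta$ so small that $N\le\delta(T+N)$ implies $CN\le cT/2$, and let $R$ be the corresponding radius in Lemma 3. For $\Delta\ge R$, we get $W\ge cT/2>0$ at all points at distance at least $R$ from $\Lambda$.

With $R$ now fixed, use $K>0$ and (2) to choose $\varepsilon$ such that

$$K(u)\ge4\varepsilon,\qquad1-K(u)\ge4\varepsilon\min(1,|u|^2)\qquad(|u|\le R).$$

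Apply Lemma 2 with this $R$ and $\varepsilon$. Then apply Lemma 3 at $t=\tau_i$ with a new parameter $\delta'$, increasing $\Delta$ as needed. Together with (11), it gives

$$n_i\le\delta'\Big(C_1a_i+n_i+B(0)\big(4(a_i+b_i)+C_1n_i\big)\Big).$$

For small $\delta'$ this implies $C_1n_i\le\varepsilon(a_i+b_i)$. The error in (12) is then at most half of the main term, so

$$W(\tau_i+u)\ge\tfrac12b_iK(u)+\tfrac12a_i(1-K(u))\qquad(|u|\le R).$$

Since $a_i>0$, both conclusions follow. ∎

### D. Periodic Dual Functions

The converse statements come from repeating a configuration periodically. This subsection allows any value of $\gamma$.

Fix a finite $\Lambda$ and a large period $D$. Let $v(\xi)=(e^{i\xi\cdot\tau_j},\,i\xi e^{i\xi\cdot\tau_j})_j\in\mathbb C^{k(d+1)}$. Let $\mathbf e_j$ be the unit vector that selects the value at $\tau_j$, so that $\sum_j\mathbf e_j=v(0)$. The Gram matrix of $\Lambda$ is $G=(2\pi)^{-d}\int Svv^*$. Define the periodic matrix function

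$$M(\omega)=D^{-d}\sum_{\xi\in\omega+(2\pi/D)\mathbb Z^d}S(|\xi|)\,v(\xi)v(\xi)^* .$$

On $\Omega=[-\pi/D,\pi/D)^d$, separate the term $\xi=\omega$:

$$M=M_0+y^{-1}vv^*,\qquad y=D^d/S(|\omega|).$$

The matrix $M_0(\omega)$ is a Riemann sum for $G$. A point $\xi'$ in the cell centered at $\xi\ne\omega$ satisfies $|\xi'|\le(1+\sqrt d)|\xi|$, and $S$ is decreasing near zero. Dominated convergence therefore gives $M_0\to G$, uniformly on $\Omega$, as $D\to\infty$.

***Lemma 4:*** *For large $D$, the function $L_j^D$ defined by*

$$\hat L_j^D=S\,v^*M^{-1}\mathbf e_j$$

*is the limit in $\mathcal H$ of the Lagrange functions of $\tau_j$ along finite sets increasing to $\Lambda+D\mathbb Z^d$. As $D\to\infty$, $L_j^D\to L_j$ in $\mathcal H$.*

*Proof:* For $f\in\mathcal H$ and $z\in D\mathbb Z^d$, the values and gradients of $f$ on $\Lambda+z$ form the vector $(2\pi)^{-d}\int\hat f\,v\,e^{i\xi\cdot z}d\xi$. These vectors are the Fourier coefficients of the periodization of $\hat fv$, up to normalization.

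For $f=L_j^D$ the periodization is $D^d\mathbf e_j$, so $L_j^D$ has the required data. If $f$ has zero data, the periodization vanishes, and $f$ is orthogonal to $L_j^D$. Thus $L_j^D$ lies in the closed span of the kernels and kernel gradients at the nodes. It is the limit of its projections onto the finite spans, which are the Lagrange functions.

Also $\|L_j^D\|^2$ is the mean of $\mathbf e_j^*M^{-1}\mathbf e_j$ over $\Omega$. Since $M\succeq M_0$, this mean is at most $\mathbf e_j^*G^{-1}\mathbf e_j+o(1)=\|L_j\|^2+o(1)$. As $L_j$ is a projection of $L_j^D$, convergence follows. ∎

The Sherman–Morrison formula gives, for $\omega\in\Omega\setminus\{0\}$,

$$\varphi_D(\omega):=D^{-d}\sum_j\hat L_j^D(\omega)=\frac{v^*M_0^{-1}v(0)}{y+v^*M_0^{-1}v}.\tag{14}$$

***Lemma 5:*** *Suppose (d) holds with separation $\Delta$. Then every finite $\Delta$-separated set has nonnegative Lagrange functions. Moreover, for $\Lambda=\{0\}$ and large $D$,*

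$$1-\varphi_D(2\omega)\le4\,(1-\varphi_D(\omega)).\tag{15}$$

*Proof:* Choosing signs in (d) gives $\sum_j|L_j|\le1$ for every finite $\Delta$-separated set. Lemma 4 and Fatou's lemma give

$$\sum_j\sum_{z\in D\mathbb Z^d}|L_j^D(t-z)|\le1 .$$

Integrating over a period, we find $\sum_j\int|L_j^D|\le D^d$.

Now let $\omega\to0$ in (14). Since $S\to\infty$, we have $y\to0$, and hence $\sum_j\int L_j^D=D^d$. Consequently every $L_j^D$ is nonnegative, and so is its limit $L_j$.

For $\Lambda=\{0\}$, $\varphi_D$ is thus the Fourier transform of an even probability density. Inequality (15) follows from $1-\cos2a\le4(1-\cos a)$. ∎

### E. Proof of Theorem 1

*(a) implies (b).* Take $\Delta$ from Proposition 2, and let $f$ be $Q$ or $-Q$. Suppose $\inf f=-W_\infty<-1$. The infimum is attained, since $f$ vanishes at infinity. Then $W=W_\infty+f$ satisfies (9) and vanishes at a point outside $\Lambda$, a contradiction. Hence $|Q|\le1$, and Proposition 2 applied to $1\pm Q$ gives nondegeneracy. The same argument excludes a negative minimum of $L_j$.

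*(b) implies (c), and (c) implies (d).* This is Proposition 1.

*(d) implies (a).* Take $\Lambda=\{0\}$, so that $G=\operatorname{diag}(1,\kappa I)$. Fix $Y>0$ and choose $\omega_D\to0$ with $D^d/S(|\omega_D|)=Y$. Integrability and monotonicity give $r^dS(r)\to0$ as $r\to0$. Thus $D|\omega_D|\to0$, and $2\omega_D\in\Omega$ for large $D$. By (4) and (14), the limit of (15) is

$$\frac{2^\gamma Y}{1+2^\gamma Y}\le\frac{4Y}{1+Y}.$$

Letting $Y\to0$ gives $\gamma\le2$, and so $\gamma<2$.

The Lagrange function of a single node is $K$, so $K\ge0$ by Lemma 5. It remains to exclude zeros. For any $p$ from Lemma 1,

$$(p*K)(t)\ge C_p^{-1}B(2t)\int_{|u|\le|t|}K .$$

Since $\int K=\infty$, we get $B=o(p*K)$ at infinity. Hence $K=p*K+h\sim p*K$ is positive there. By (6) and (7), $|\nabla^\ell K|\le\varepsilon\,p*K+C_pB$ for $\ell=1,2$. As $\varepsilon$ is arbitrary,

$$|\nabla K|+|\nabla^2K|=o(K)\quad\text{at infinity}.\tag{16}$$

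Suppose $K(u)=0$, and hence $\nabla K(u)=0$. Take the nodes $\tau_1=0$ and $\tau_2=\tau$, and write $L_1=K_{[1]}+K_{[2]}$. As $|\tau|\to\infty$, the Gram matrix tends to a block-diagonal one, so $\alpha_1\to1$ and $\beta_1\to0$. The conditions at $\tau$ and (16) give

$$\alpha_2=-(1+o(1))K(\tau),\qquad\beta_2=o(K(\tau)).$$

Since $K_{[1]}(u)=0$, another use of (16) gives

$$L_1(u)=-(1+o(1))\,K(\tau)K(u-\tau)<0 .$$

This contradicts Lemma 5. ∎

### F. Proof of Theorem 2

*Upper bound.* The Fourier estimate with $a=-\gamma$ gives $|\nabla^\ell K(t)|\le C|t|^{\gamma-d}$ for $\ell\le3$. For at most $k$ nodes, separation gives

$$\sum_{j:\,|t-\tau_j|\ge\Delta/2}|t-\tau_j|^{\gamma-d}\le C\Delta^{\gamma-d}k^{\gamma/d}=:\eta .$$

If $\eta$ is small, diagonal dominance shows that the coefficients of $Q$ satisfy $\alpha_j=\operatorname{sign}(c_j)+O(\eta)$ and $\beta_j=O(\eta)$. On the Voronoi cell of $\tau_j$, the difference $Q-\operatorname{sign}(c_j)K(\cdot-\tau_j)$ is $O(\eta)$ in $C^2$. Its value and gradient vanish at $\tau_j$. By (2), $Q$ is nondegenerate, and Proposition 1 gives the upper bound.

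*Lower bound.* Fix $u$ with $K(u)<0$. Take the nodes $\Lambda_n=D\{1,\dots,n\}^d$, and let $U$ be the sum of their Lagrange functions $L_z$. Let $L^D$, $M$ and $\mathbf e$ be the objects of Section III-D for the single node $0$.

The function $\sum_{z\in\Lambda_n}L^D(\cdot-z)$ interpolates the same data as $U$ on $\Lambda_n$. Therefore

$$\|U\|^2\le\frac1{|\Omega|}\int_\Omega\Big|\sum_{z\in\Lambda_n}e^{i\omega\cdot z}\Big|^2\,\mathbf e^*M^{-1}\mathbf e\;d\omega .$$

For large $D$, $M^{-1}$ is uniformly bounded. Also $v^*M^{-1}v\le y$ and $|v-\mathbf e|=|\omega|$. Hence

$$\mathbf e^*M^{-1}\mathbf e\le C\min\big(1,\;D^d|\omega|^\gamma+D^{-2}\big).$$

The squared sum divided by $n^d$ is a product of Fejér kernels. It has mean 1, and the region $|\omega|>A/(nD)$ contributes at most $C/A$ to that mean. Consequently

$$n^{-d}\|U\|^2\le C\big(A^\gamma D^{d-\gamma}n^{-\gamma}+D^{-2}+A^{-1}\big).$$

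Given $\varepsilon>0$, choose $A$ large and then $n=\lceil C_\varepsilon D^{(d-\gamma)/\gamma}\rceil$. The right side is then below $\varepsilon$ for all large $D$.

Since $\gamma<2$, the function $|\omega|^2(1+|\omega|^2)^dS(|\omega|)$ is bounded, so $\|\nabla U\|_{H^d}\le C\|U\|$. Sobolev embedding on the disjoint balls of radius $|u|+1$ about the nodes gives

$$\sum_{z\in\Lambda_n}|U(z+u)-1|^2\le C\|U\|^2\le C\varepsilon n^d .$$

Some node $z$ therefore has $U(z+u)\ge1-C\sqrt\varepsilon$. Since $K(\cdot-z)$ is a projection of $L_z$, Lemma 4 gives

$$\|L_z-K(\cdot-z)\|^2=\|L_z\|^2-1\le\|L^D\|^2-1=o(1).$$

Give $z$ a negative sign and all other nodes a positive sign. Then $Q=U-2L_z$, and

$$Q(z+u)\ge1-C\sqrt\varepsilon+2|K(u)|-o(1)>1$$

for a small fixed $\varepsilon$ and all large $D$. By Proposition 1, this mixture is not support stable. It has separation $D$ and $O(D^{d(d-\gamma)/\gamma})$ terms, which proves the lower bound. ∎

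## IV. Examples

The Moffat profile $\psi(t)\propto(1+|t|^2)^{-s}$ has finite energy and is not integrable exactly when $d/4<s\le d/2$. For this family we can also settle the borderline exponent.

***Corollary 1:*** *Let $d/4<s\le d/2$. Mixtures of Moffat profiles are support stable at a separation independent of $k$ if and only if $s>(d-1)/2$.*

*Proof:* Clearly $K>0$. Let $f_\nu(r)=r^{-\nu}\mathsf K_\nu(r)$, where $\mathsf K_\nu$ is the modified Bessel function. Then $S$ is proportional to $f_\nu^2$ with $\nu=d/2-s$.

We have $f_\nu'=-rf_{\nu+1}$, so $g$ is a positive multiple of $r^2f_{\nu+1}/f_\nu^3$. The ratios $\rho_\nu=r^2f_{\nu+1}/f_\nu$ tend to $2\nu$ as $r\to0$, and

$$r\rho_\nu'=\rho_\nu(2+\rho_\nu-\rho_{\nu+1}),\qquad rg'/g=2+3\rho_\nu-\rho_{\nu+1}.$$

Repeated differentiation verifies Assumption 1, with $\gamma=4\nu=2d-4s$. Theorem 1 covers every case except $s=(d-1)/2$.

In that case $1/S$ is proportional to $r^2e^{2r}$. Suppose (d) holds. Fix a large $D$, take $\Lambda=\{0\}$, and let $\omega=r\omega_0$ with $|\omega_0|=1$. By (14), $1-\varphi_D=F(r,y)$, where $F$ is smooth near $(0,0)$ and even in $r$. Moreover $F(0,0)=0$ and $\partial_yF(0,0)>0$.

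For $r>0$, $y$ is a positive multiple of $r^2+2r^3+O(r^4)$. Hence

$$1-\varphi_D=a_2r^2+a_3r^3+O(r^4)\qquad\text{with }a_3>0 .$$

This violates (15) for small $r$. Thus (d) fails, and so does (c) by Proposition 1. ∎

In dimensions one and two, the whole range $d/4<s\le d/2$ therefore admits a fixed separation. The Cauchy profile $1/(1+|t|^2)$ admits one on the plane but not in three dimensions. On the line with $s=3/8$, the coherence bound asks for a separation of order $k$, whereas a constant suffices.

Much slower decay is possible. On the line, let $S$ be convex, satisfy the conditions of Section II, and be proportional to $1/(r\log^2r)$ near zero. Assumption 1 holds with $\gamma=1$, and two integrations by parts give

$$K(t)=\frac1{\pi t^2}\int_0^\infty S''(r)(1-\cos rt)\,dr>0 .$$

Theorem 1 applies, although $K$ decays only like $1/\log|t|$.

## V. Conclusions

For radial spectra with a regular singularity of exponent $\gamma\ne2$ at the origin, the minimum-energy construction works uniformly in the number of terms exactly when $\gamma<2$ and the auto-correlation is strictly positive. Summable correlations are therefore not necessary for uniform support stability. Our separation constant is not explicit, and the exponent $\gamma=2$ is decided here only for the Moffat family. Modulated pulses, whose spectra are singular at a nonzero carrier frequency, remain open.
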